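# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR BROADCAST INCREMENTAL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Petruşel, Qin and Yao proposed a broadcast incremental algorithm for minimizing a sum $F+G$ of strongly convex functions with Lipschitz gradients over the common fixed points of finitely many nonexpansive mappings in a Hilbert space. Their main theorem asserts strong convergence to the minimizer. It is false as stated: already on the real line, the iterates may have a different limit, or none. We give a short, self-contained proof of a corrected theorem. Under their hypotheses, the iterates approach in norm the constrained minimizer of $\theta_nF+(1-\theta_n)G$, where $\theta_n$ is an explicit weight determined by the parameters. This yields their conclusion in every case in which it is true, and in particular when $\theta_n\to1/2$.

**Key Words and Phrases:** Broadcast incremental algorithm, hybrid steepest descent method, nonexpansive mapping, strong convergence, counterexample.

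**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, and the arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence. Consider a network of users $0,1,\dots,I$. User $i$ holds two Fréchet differentiable convex functions $F_i,G_i:\mathcal H\to\mathbb R$ and a nonexpansive (that is, $1$-Lipschitz) mapping $S_i:\mathcal H\to\mathcal H$. With $F=\sum_{i=0}^IF_i$ and $G=\sum_{i=0}^IG_i$, their common task is to

$$\text{minimize } F(x)+G(x)\quad\text{subject to}\quad x\in C:=\bigcap_{i=0}^I \operatorname{Fix}(S_i).\tag{1.1}$$

The projection onto $C$ is seldom available. Yamada's hybrid steepest descent method [12] does without it by alternating a nonexpansive mapping with gradient steps of vanishing length. Sahu and Yao [10] combined this method with Mann's averaging [8]. In a network, the steps can be shared out in two ways.

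(I) *Broadcast methods.* Every user updates the same point, and the results are averaged.

(II) *Incremental methods.* The point is passed along a chain, and each user updates it in turn.

Iiduka and Hishinuma [5] combined (I) and (II). Averaging the outputs of several chains is also the string-averaging scheme of Censor, Elfving and Herman [3]. Liu, Petruşel, Qin and Yao [6] use this scheme with the local update

$$U_n^iy=(1-\lambda_n)\bigl(y-\nu\alpha_n\nabla F_i(y)\bigr)+\lambda_n\bigl(S_iy-\mu\beta_n\nabla G_i(S_iy)\bigr).\tag{1.2}$$

Their Theorem 1 asserts that, under Assumptions 1 and 2 below, the iterates $x_n$ converge strongly to the solution $x^*$ of (1.1).

**That theorem is false, so it cannot be proved as stated.** The update (1.2) gives different weights to the two gradients, and nothing in the hypotheses makes the weights agree. Put

$$s_n=(1-\lambda_n)\nu\alpha_n+\lambda_n\mu\beta_n,\qquad \theta_n=\frac{(1-\lambda_n)\nu\alpha_n}{s_n},\tag{1.3}$$

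and let $z(\theta)$ minimize $\theta F+(1-\theta)G$ over $C$, so that $x^*=z(1/2)$. Under exactly the hypotheses of [6], we prove that

$$\|x_n-z(\theta_n)\|\to0 .$$

Hence $x_n\to x^*$ if and only if $z(\theta_n)\to x^*$. The condition $\theta_n\to1/2$ is sufficient for this, and it is necessary if the conclusion is to hold for all admissible data. When $\theta_n\to1/2$, the steps need only vanish and have a divergent sum, with $\lambda_n$ bounded away from $0$ and $1$.

The argument in [6] estimates $\|x_{n+1}-x_n\|$, deduces that the fixed point residuals vanish, passes to weak convergence through function values, and then upgrades to strong convergence. The closest alternative we know is Iiduka's analysis [4] of parallel and incremental methods with one objective per user. It avoids regularity conditions on the steps by a two-case argument based on Maingé's lemma [7]. Related arguments are packaged as lemmas on real sequences in [9] and, recently, in [1, Lemma 3.1].

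Our proof needs none of these stages or lemmas. After showing boundedness, we telescope one inequality over the users and divide it by $s_n$. At indices where the desired decrease fails, this inequality itself forces the residuals to vanish, and a single weakly convergent subsequence gives a contradiction.

The individual ingredients are known. The contraction estimate in Step 1 is Yamada's [12], inequalities like those in Step 2 appear in [4], and Step 4 is the argument of Xu's lemma [11]. We recall the device of retaining the residual divided by the step size from the literature on Halpern-type methods for split fixed point problems, and claim no priority for it. Our contribution is the corrected statement, its short proof and the counterexamples.

Section 2 contains two elementary lemmas, Section 3 the convergence theorem, and Section 4 the counterexamples.

## 2. Preliminaries

A mapping $B:\mathcal H\to\mathcal H$ is $m$-strongly monotone, where $m>0$, if $\langle Bx-By,x-y\rangle\ge m\|x-y\|^2$ for all $x,y$. We use three textbook facts [2]:

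- Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.
- The fixed point set of a nonexpansive mapping on $\mathcal H$ is closed and convex.
- A differentiable function $W$ with strongly monotone gradient has a unique minimizer $z$ on a nonempty closed convex set $C$, and $\langle\nabla W(z),x-z\rangle\ge0$ for all $x\in C$.

Expanding the squares gives, for $a,b\in\mathcal H$ and $\lambda\in[0,1]$,

$$\|(1-\lambda)a+\lambda b\|^2=(1-\lambda)\|a\|^2+\lambda\|b\|^2-\lambda(1-\lambda)\|a-b\|^2,\tag{2.1}$$

$$\|a-b\|^2\le\|a\|^2-2\langle b,a-b\rangle.\tag{2.2}$$

**Lemma 1.** *Let $C$ be nonempty, closed and convex, and let $\nabla F,\nabla G$ be Lipschitz and $m$-strongly monotone. For $\theta\in[0,1]$, put $A_\theta=\theta\nabla F+(1-\theta)\nabla G$ and let $z(\theta)$ minimize $\theta F+(1-\theta)G$ over $C$. Then*

$$\langle A_\theta z(\theta),x-z(\theta)\rangle\ge0\qquad(x\in C),\tag{2.3}$$

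*and $\theta\mapsto z(\theta)$ is Lipschitz on $[0,1]$.*

*Proof.* Inequality (2.3) is the optimality condition. Write $z=z(\theta)$ and $z'=z(\theta')$. Adding their optimality conditions gives $\langle A_\theta z-A_{\theta'}z',z-z'\rangle\le0$. Hence

$$m\|z-z'\|^2\le\langle A_{\theta'}z-A_{\theta'}z',z-z'\rangle\le\langle A_{\theta'}z-A_\theta z,z-z'\rangle,$$

and so $m\|z-z'\|\le|\theta-\theta'|\,\|\nabla F(z)-\nabla G(z)\|$. Taking $\theta=0$ shows that $z(\cdot)$ is bounded. The same inequality then shows that it is Lipschitz. □

The second lemma is Browder's demiclosedness principle (see [2]).

**Lemma 2.** *If $S:\mathcal H\to\mathcal H$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $Sy=y$.*

*Proof.* The sequence $(y_n)$ is bounded, and $\|y_n-Sy\|\le\|y_n-y\|+o(1)$. Therefore

$$\|y-Sy\|^2=\|y_n-Sy\|^2-\|y_n-y\|^2-2\langle y_n-y,y-Sy\rangle\le o(1).\qquad\square$$

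## 3. Algorithms and their convergence

Divide the users $1,\dots,I$ into nonempty disjoint subnetworks $\mathfrak I_1,\dots,\mathfrak I_T$, and put $\mathfrak I_0=\{0\}$. In particular, $T\le I$. The users within each subnetwork are ordered arbitrarily, and the order may change with $n$.

**Assumption 1.** For $i=0,\dots,I$:

(i) $\nabla F_i$ is $\kappa_i$-Lipschitz and $a_i$-strongly monotone, with $\kappa_i,a_i>0$;

(ii) $\nabla G_i$ is $\iota_i$-Lipschitz and $b_i$-strongly monotone, with $\iota_i,b_i>0$;

(iii) $S_i$ is nonexpansive, and the set $C$ in (1.1) is nonempty.

Fix $0<m\le L$ such that all these gradients are $m$-strongly monotone and $L$-Lipschitz. Then Lemma 1 applies, and every $A_\theta$ is $(I+1)m$-strongly monotone.

**Algorithm 1** ([6, Algorithm 1]). Choose $x_0\in\mathcal H$. For $n=0,1,2,\dots$:

1. The first user of each $\mathfrak I_t$, $t=0,\dots,T$, receives $x_n$.
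2. User $i$, on receiving a point $u_n^i$, computes $v_n^i=U_n^iu_n^i$ by (1.2) and passes it to the next user of its subnetwork, if there is one.
3. With $x_n^{(t)}$ denoting the output of the last user of $\mathfrak I_t$, set $x_{n+1}=\frac1{T+1}\sum_{t=0}^Tx_n^{(t)}$.

The parameter conditions of [6] are as follows.

**Assumption 2.**

(i) The ratio $\alpha_n/\beta_n$ has a finite limit, and both $\gamma_n=\alpha_n$ and $\gamma_n=\beta_n$ satisfy

$$\gamma_n\in(0,1),\qquad\gamma_n\to0,\qquad\sum_n\gamma_n=\infty,\qquad\frac1{\gamma_{n+1}}\left|\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\right|\to0.$$

(ii) $0<\mu<\min_i2b_i/\iota_i^2$ and $0<\nu<\min_i2a_i/\kappa_i^2$.

(iii) $0<e\le\lambda_n\le f<1$ for some constants $e,f$, and $\lambda_n-\lambda_{n-1}$ is both $o(\alpha_n^2)$ and $o(\beta_n^2)$.

We work with the following weaker conditions.

**Assumption 3.** The numbers $\mu,\nu,\alpha_n,\beta_n$ are positive, $0<e\le\lambda_n\le f<1$, $\alpha_n+\beta_n\to0$ and $\sum_n(\alpha_n+\beta_n)=\infty$.

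Under Assumption 3, the ratio $s_n/(\alpha_n+\beta_n)$ lies between two positive constants. Thus $s_n\to0$ and $\sum_ns_n=\infty$.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and define $s_n,\theta_n$ by (1.3). Suppose that*

*(a) $z(\theta_n)$ converges strongly, or*

*(b) $\theta_{n+1}-\theta_n=o(s_n)$.*

*Then the iterates of Algorithm 1 satisfy $\|x_n-z(\theta_n)\|\to0$, and $\|v_n^i-z(\theta_n)\|\to0$ for every $i$.*

*Proof.* Put $z_n=\lim_kz(\theta_k)$ under (a), and $z_n=z(\theta_n)$ under (b). By Lemma 1, $(z_n)$ is a bounded sequence in $C$ with

$$z_n-z(\theta_n)\to0,\qquad\|z_{n+1}-z_n\|=o(s_n).\tag{3.1}$$

We show that $d_n:=\|x_n-z_n\|^2\to0$. After discarding finitely many indices, we may assume that $\nu\alpha_n,\mu\beta_n\le m/L^2$ and $2ms_n\le1$ for all $n$.

*Step 1: an invariant ball.* If $B$ is one of the gradients $\nabla F_i,\nabla G_i$ and $0<p\le m/L^2$, then

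$$\|(x-pBx)-(y-pBy)\|^2\le(1-2mp+L^2p^2)\|x-y\|^2\le(1-mp/2)^2\|x-y\|^2.$$

By (1.2), $U_n^i$ is therefore $(1-ms_n/2)$-Lipschitz. Fix $c\in C$, and let $M$ bound all $\|\nabla F_i(c)\|$ and $\|\nabla G_i(c)\|$. Then $\|U_n^ic-c\|\le Ms_n$, so

$$\|U_n^iy-c\|\le(1-ms_n/2)\|y-c\|+Ms_n.$$

Every closed ball with center $c$ and radius at least $2M/m$ is thus invariant under all $U_n^i$, as well as under averaging. Hence $(x_n)$, $(u_n^i)$ and $(v_n^i)$ are bounded.

*Step 2: one inequality.* Write (1.2) as

$$v_n^i=(1-\lambda_n)u_n^i+\lambda_nS_iu_n^i-s_ng_n^i,\qquad g_n^i:=\theta_n\nabla F_i(u_n^i)+(1-\theta_n)\nabla G_i(S_iu_n^i).\tag{3.2}$$

The vectors $g_n^i$ are bounded by Step 1. Put $r_n^i=\|u_n^i-S_iu_n^i\|$ and $\eta=e(1-f)>0$. Since $\|S_iu_n^i-z_n\|\le\|u_n^i-z_n\|$, applying (2.2) and then (2.1) gives

$$\|v_n^i-z_n\|^2-\|u_n^i-z_n\|^2\le-\eta(r_n^i)^2-2s_n\langle g_n^i,v_n^i-z_n\rangle.\tag{3.3}$$

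Sum over $i=0,\dots,I$. Within the subnetwork $\mathfrak I_t$, the left sides telescope to $\|x_n^{(t)}-z_n\|^2-d_n$. By convexity of $\|\cdot\|^2$, their total is at least $(T+1)(\|x_{n+1}-z_n\|^2-d_n)$. Moreover, $\|x_{n+1}-z_n\|^2=d_{n+1}+o(s_n)$ by (3.1) and boundedness. Set

$$E_n:=\frac{d_{n+1}-d_n}{s_n}+2md_n.$$

Dividing by $s_n$ and using $T\le I$, we obtain

$$(T+1)E_n+\frac{\eta}{s_n}\sum_{i}(r_n^i)^2\le2(I+1)md_n-2\sum_{i}\langle g_n^i,v_n^i-z_n\rangle+o(1).\tag{3.4}$$

*Step 3: $\limsup_nE_n\le0$.* Suppose instead that $E_n\ge\varepsilon>0$ along a subsequence. Refining it, we may assume that $x_n\rightharpoonup\bar x$ and $\theta_n\to\theta$. Then $z_n\to z(\theta)$ by (3.1) and Lemma 1. All limits in this step are taken along this subsequence.

The right side of (3.4) is bounded and $s_n\to0$, so $r_n^i\to0$ for every $i$. By (3.2), $v_n^i-u_n^i\to0$. Every chain starts at $x_n$ and has at most $I$ users, so each of $u_n^i$, $v_n^i$ and $S_iu_n^i$ equals $x_n+o(1)$ in norm. This has two consequences. First, $x_n-S_ix_n\to0$ for every $i$, so $\bar x\in C$ by Lemma 2. Second,

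$$\sum_i\langle g_n^i,v_n^i-z_n\rangle=\langle A_{\theta_n}x_n,x_n-z_n\rangle+o(1)\ge(I+1)md_n+\langle A_{\theta_n}z_n,x_n-z_n\rangle+o(1),$$

by Lipschitz continuity and strong monotonicity. Insert this in (3.4). Since $A_{\theta_n}z_n\to A_\theta z(\theta)$ strongly, passing to the limit and using (2.3) gives

$$(T+1)\varepsilon\le-2\langle A_\theta z(\theta),\bar x-z(\theta)\rangle\le0,$$

a contradiction.

*Step 4: convergence.* Let $\varepsilon>0$. For all large $n$, Step 3 gives $E_n\le2m\varepsilon$, that is,

$$d_{n+1}-\varepsilon\le(1-2ms_n)(d_n-\varepsilon).$$

The factors $1-2ms_n$ are nonnegative and $\sum_ns_n=\infty$, so iteration gives $\limsup_nd_n\le\varepsilon$. Thus $d_n\to0$. Summing (3.3) along the chain up to user $i$ also gives $\|v_n^i-z_n\|^2\le d_n+O(s_n)\to0$. Both assertions now follow from (3.1). □

The first corollary is the corrected form of [6, Theorem 1], with unchanged hypotheses.

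**Corollary 1.** *Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy $\|x_n-z(\theta_n)\|\to0$. Consequently, $x_n\to x^*$ if and only if $z(\theta_n)\to x^*$.*

*Proof.* Assumption 2 implies Assumption 3, so it suffices to check (b). By Assumption 2(i), $|1-\alpha_{n+1}/\alpha_n|=o(\alpha_{n+1}^2)$. Hence $\alpha_{n+1}/\alpha_n\to1$, and then $\alpha_{n+1}/\alpha_n=1+o(s_n)$. The same holds for $\beta_n$. By Assumption 2(iii), $\lambda_{n+1}-\lambda_n=o(s_n)$, with $\lambda_n\in[e,f]$. Therefore

$$\rho_n:=\frac{(1-\lambda_n)\nu\alpha_n}{\lambda_n\mu\beta_n}$$

satisfies $\rho_{n+1}/\rho_n=1+o(s_n)$. Since $\theta_n=\rho_n/(1+\rho_n)$,

$$|\theta_{n+1}-\theta_n|=\frac{|\rho_{n+1}-\rho_n|}{(1+\rho_n)(1+\rho_{n+1})}\le\left|\frac{\rho_{n+1}}{\rho_n}-1\right|=o(s_n).\qquad\square$$

Convergence to the solution of (1.1) can be restored by restricting the parameters or by changing the update.

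**Corollary 2.** *Under Assumptions 1 and 3, the sequences $(x_n)$ and $(v_n^i)$ converge strongly to $x^*$ in each of the following cases.*

*(i) The parameters are balanced, in the sense that*

$$\frac{(1-\lambda_n)\nu\alpha_n}{\lambda_n\mu\beta_n}\to1.\tag{3.5}$$

*(ii) Algorithm 1 is run with both $F_i$ and $G_i$ replaced by $(F_i+G_i)/2$, for every $i$.*

*Proof.* In case (i), $\theta_n\to1/2$, so $z(\theta_n)\to x^*$ by Lemma 1. In case (ii), the new functions satisfy Assumption 1, and for them $z(\theta)=x^*$ for all $\theta$. Thus (a) of Theorem 1 holds in both cases, with limit $x^*$. □

## 4. Applications

We apply the results to a quadratic problem on the real line, with any $I$ and any division into subnetworks.

**Problem 1.** Let $\mathcal H=\mathbb R$ and $k>0$. For every $i$, let $S_i$ be the identity and

$$F_i(x)=\tfrac k2(x-1)^2,\qquad G_i(x)=\tfrac k2(x+1)^2.$$

Assumption 1 holds with all constants equal to $k$, and Assumption 2(ii) reads $0<\mu,\nu<2/k$. Here $z(\theta)=2\theta-1$ and $x^*=0$.

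In both examples below, take $k=\mu=\nu=1$ and $\alpha_n=(n+2)^{-1/3}$. Then $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and

$$\frac1{\alpha_{n+1}}\left|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\right|=O(n^{-1/3}).$$

**Example 1 (the wrong limit).** Let $\beta_n=\alpha_n/2$ and $\lambda_n=1/2$. Assumption 2 holds, and (1.2) becomes

$$U_n^iy=y-\tfrac34\alpha_n\left(y-\tfrac13\right).$$

If $x_0=1/3$, then $x_n=1/3$ for all $n$, although $x^*=0$. This direct computation disproves [6, Theorem 1]. It also disproves [6, Corollary 1], which concerns the case $\mu=\nu=1$. Since $\theta_n=2/3$, Theorem 1 shows that $x_n\to1/3$ from every starting point.

**Remark 1.** The example locates the error in [6]. To obtain inequality (3.34) there, the coefficients $2(1-\lambda_n)\nu$ of $F(x_n)-F(z)$ and $2\mu\lambda_n\beta_n/\alpha_n$ of $G(x_n)-G(z)$ are both replaced by their minimum. This need not give a lower bound, because one of the differences may be negative. In Example 1 the coefficients are $1$ and $1/2$. For $x_n=1/3$ and $z=0$, the differences are $-5(I+1)/18$ and $7(I+1)/18$. The weighted sum is $-(I+1)/12$, whereas the supposed lower bound is $(I+1)/18$.

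**Example 2 (no limit).** Let $\beta_n=\alpha_n$ and $\lambda_n=\frac12+\frac14\sin\log(n+1)$. Since $|\lambda_n-\lambda_{n-1}|\le1/(4n)=o(\alpha_n^2)$, Assumption 2 holds. Now $\theta_n=1-\lambda_n$, so Corollary 1 gives

$$x_n=-\tfrac12\sin\log(n+1)+o(1).$$

The numbers $\log(n+1)$ tend to infinity with vanishing increments. Hence every point of $[-1/2,1/2]$ is a cluster point of $(x_n)$.

**Remark 2.** Condition (3.5) is sharp. Take any $\mu,\nu>0$ and any sequences satisfying Assumption 2(i) and (iii). For Problem 1 with $k<2/\max\{\mu,\nu\}$, all the hypotheses of [6] hold, and Corollary 1 gives $x_n=2\theta_n-1+o(1)$. Thus $x_n\to x^*$ if and only if (3.5) holds.

## 5. Conclusion

Under the hypotheses of [6], the broadcast incremental algorithm follows the constrained minimizer of $\theta_nF+(1-\theta_n)G$, which need not approach the solution of (1.1). One telescoped inequality and one subsequence establish this. Under Assumptions 1 and 3, balancing the parameters or symmetrizing the local objectives restores strong convergence to the solution.
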